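# Infinitely Many Thresholds for Accelerating Outer-synchronization of Recurrent Neural Networks with Time-varying Weights by Structure-dependent Centralized Data-sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the choice of centralized sampling times can accelerate outer-synchronization. The neurons have fixed time constants in $[1,\kappa]$. The weights vary in time, and their normalized magnitudes are bounded by a fixed matrix of spectral radius at most $\rho<1$. The sampling times may depend on this structure, but not on the states or on the signs of the weights. Write the best worst-case exponential rate per sample as $S/\kappa$, and let $\rho_L=3^{-1+2^{-L}}$. As $\kappa\to\infty$, the speed-up $S$ stays bounded for $\rho>1/\sqrt3$ and grows polynomially for $\rho<1/3$. In between, $\log S=\Theta((\log\kappa)^{1-1/L})$ whenever $\rho_L<\rho<\rho_{L-1}$ and $L\ge2$. These orders are attained by explicit periodic rules without Zeno behavior.

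## 1. Introduction

Recurrent neural networks of the type studied by Cohen and Grossberg (1983) and Hopfield (1984) are often implemented with sampled states. Each sample costs a round of communication. It is therefore natural to ask how quickly, per sample, two trajectories of one network can be made to approach each other.

Lu, Zheng and Chen (2016) proved such outer-synchronization for diagonally dominant time-varying networks, using variable sampling intervals to reduce the cost of constant ones. Their structure-dependent centralized rule never waits longer than the smallest time constant. If the time constants span a ratio $\kappa$, it guarantees a rate of order at most $1/\kappa$ per sample. The forward-step estimates in weighted $l_1$ and $l_\infty$ norms of Davydov et al. (2024, Lemma 19) have the same restriction.

In other settings, occasional long steps do better. For fixed positive definite linear systems, see Young (1953), Lebedev and Finogenov (1971), and the analysis with additive perturbations by Agarwal, Goel and Zhang (2021). Gear and Kevrekidis (2003) nested long and short steps to integrate stiff equations. Altschuler and Parrilo (2025) accelerated gradient descent on strongly convex functions with the silver schedule, and corresponding lower bounds were given by Liu and Ye (2026) and Jeong and Hong (2026). Vernimmen and Glineur (2025) found by computer-aided analysis that long-step schedules are sensitive to relative errors. These works do not determine what is possible under asymmetric, time-varying coupling.

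The aim of this paper is to answer that question for fixed time constants and fixed bounds on the weights. We prove a limit valid for all schedules that ignore the states and the signs of the weights, and we construct schedules that match it in the order of $\log S$. The critical values of $\rho$ are excluded.

The mechanism is as follows. During a long interval a fast neuron overshoots, and it can then transmit three times its usual signal. Two links of strength $\omega$ through this neuron act like one link of strength $3\omega^2$. The map $\omega\mapsto3\omega^2$ has the unstable fixed point $1/3$, and $L$ is the number of iterations needed to carry $\rho$ above $1$.

The basic recursion of our schedules (block, long step, block) is that of the silver schedule, and is related to the nested steps of Gear and Kevrekidis. To our knowledge, the thresholds, the lower-bound networks and the graded windows around the long steps are new.

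## 2. Preliminaries and problem formulation

In this section, we describe the model and state the main result. For $t\in[t_k,t_{k+1})$, the centrally sampled network is
$$
\frac{du_i(t)}{dt}=-\gamma_iu_i(t_k)+\sum_j a_{ij}(t)g_j(u_j(t_k))+I_i(t). \tag{1}
$$
Here $\gamma_i>0$ is constant, $a_{ij}$ and $I_i$ are bounded and piecewise continuous, and the difference quotients of $g_j$ lie in $[0,G_j]$. We call $1/\gamma_i$ the *time constant* of neuron $i$. A *schedule* $\mathbf h$ is a sequence of steps $h_k=t_{k+1}-t_k>0$, with $t_0=0$.

Inequalities and absolute values of vectors and matrices are entrywise. The spectral radius is $\varrho$, and $\mathbf 1$ is the all-ones vector.

**Definition 1.** A *structure* is a pair $(\Gamma,A)$ with $\Gamma=\operatorname{diag}(\gamma_i)$ and $A\ge0$. System (1) has this structure if $G_j|a_{ij}(t)|\le\gamma_iA_{ij}$ for all $i,j,t$. The class $\mathcal C(\rho,\kappa)$ consists of the structures, of any finite size, with time constants in $[1,\kappa]$ and $\varrho(A)\le\rho$.

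For $\rho<1$, these networks satisfy the $l_1$ dominance condition of Lu, Zheng and Chen (2016, Theorem 1), with weights $\xi_i$ given by $\Gamma\xi=(I-A^\top)^{-1}\mathbf 1$.

**Definition 2.** Let $w=u-v$ be the difference of two trajectories of (1). Let $E_k$ be the supremum of $\|w(t_k)\|_\infty/\|w(0)\|_\infty$ over all networks with a given structure and all distinct initial values. The *rate per sample* and the *optimal speed-up* are
$$
R(\Gamma,A,\mathbf h)=\limsup_{k\to\infty}\frac{-\log E_k}{k},\qquad
S(\rho,\kappa)=\kappa\inf_{(\Gamma,A)\in\mathcal C(\rho,\kappa)}\ \sup_{\mathbf h}R(\Gamma,A,\mathbf h).
$$

**Lemma 1.** *Let $M(h)=|I-h\Gamma|+h\Gamma A$. Then $E_k=\|M(h_{k-1})\cdots M(h_0)\mathbf 1\|_\infty$.*

**Proof.** Integrating (1) gives
$$
|w(t)|\le M(t-t_k)|w(t_k)|,\qquad t_k\le t\le t_{k+1}. \tag{2}
$$
For equality at the sampling times, take $g_j(x)=x$, $w(0)=\mathbf 1$ and $a_{ij}=\pm\gamma_iA_{ij}$. On each interval, choose the signs so that all terms $a_{ij}w_j(t_k)$ in row $i$ have a common sign with $(1-h_k\gamma_i)w_i(t_k)$. ∎

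Put $\rho_L=3^{-1+2^{-L}}$. Then $\rho_0=1$, $3\rho_L^2=\rho_{L-1}$, and $\rho_L$ decreases to $1/3$.

**Theorem 1.** *The following hold for all sufficiently large $\kappa$, with $c,C>0$ depending only on $\rho$.*

1. *If $1/\sqrt3<\rho<1$, then $1-\rho\le S(\rho,\kappa)\le C$.*
2. *If $L\ge2$ and $\rho_L<\rho<\rho_{L-1}$, then*
$$c(\log\kappa)^{1-1/L}\le\log S(\rho,\kappa)\le C(\log\kappa)^{1-1/L}.$$
3. *If $0<\rho<1/3$, then $\kappa^c\le S(\rho,\kappa)\le C\kappa$.*

Two of these bounds are elementary. For $\rho<\rho'<1$ there is $\xi>0$ with $A\xi\le\rho'\xi$. Then $M(1)\xi\le(1-(1-\rho')/\kappa)\xi$, so $S\ge1-\rho$. A single neuron with $A=\rho$ has $M(h)\ge\rho$ for every $h$, so $S\le\kappa\log(1/\rho)$. The remaining bounds are Theorems 2 and 3.

## 3. Limits of structure-dependent data-sampling

In this section, we construct a structure on which every schedule is slow.

**Theorem 2.** *Let $L\ge1$ and $\rho_L<\rho<1$. For all large $\kappa$ there is a structure in $\mathcal C(\rho,\kappa)$ on which every schedule satisfies*
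$$\kappa R\le\exp\big(C(\log\kappa)^{1-1/L}\big),\qquad C=C(\rho,L).$$

### 3.1. Fast relay neurons

The following lemma shows that a weakly coupled structure can imitate a more strongly coupled one on all sufficiently long steps.

**Lemma 2.** *Let $0<\eta\le1/2$. Suppose that the time constants of $(\Gamma,A)$ are at least $s$, and let $0<s'\le\eta s/4$. Put $\tau=2s'/\eta$, $B=A/(3-2\eta)$ and*
$$
\Gamma'=\begin{pmatrix}\Gamma&0\\0&I/s'\end{pmatrix},\qquad
A'=\begin{pmatrix}0&B\\ I&4s'\Gamma B\end{pmatrix}.
$$
*Then $\varrho(A')\le\sqrt{\varrho(B)}+\eta\varrho(B)$. For every finite schedule, with products in time order,*
$$
\Big\|\prod_kM'(h_k)\mathbf 1\Big\|_\infty\ge\prod_{h_k<\tau}\Big(1-\frac{h_k}{s}\Big)\ \Big\|\prod_{h_k\ge\tau}M(h_k)\mathbf 1\Big\|_\infty .
$$

**Proof.** We have $A'\le\begin{pmatrix}0&B\\ I&\eta B\end{pmatrix}$. Each eigenvalue $\lambda$ of the latter matrix satisfies $\lambda^2=\mu(1+\eta\lambda)$ for an eigenvalue $\mu$ of $B$. This gives the first assertion.

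Write a nonnegative state as $(x,z)$, and put $y=x+s'\Gamma Bz$. Say that the state *dominates* $v\ge0$ if $y\ge v$ and $z\ge v$. Assume this, and apply $M'(h)$. The function $t\mapsto|1-t|+t$ is nondecreasing and $3B\ge A$, so
$$
z^+=|1-h/s'|z+(h/s')y+3h\Gamma Bz\ge M(h)v .
$$
Also $x^+=|I-h\Gamma|x+h\Gamma Bz$, and therefore
$$
y^+\ge|I-h\Gamma|y+h\Gamma By+\Lambda\Gamma Bz,\qquad
\Lambda=(h+|s'-h|)I-s'|I-h\Gamma| .
$$

If $h\ge\tau$, then $\Lambda\ge(2h-2s'-hs'/s)I\ge(2-2\eta)hI$. Hence the new state dominates $M(h)v$.

If $h<\tau$, then $h\le s/2$ and $\Lambda\ge0$. Hence the new state dominates $(1-h/s)v$.

The state $(\mathbf 1,\mathbf 1)$ dominates $\mathbf 1$, and induction completes the proof. ∎

### 3.2. Proof of Theorem 2

Start with one neuron of time constant $s_0$ and $A=1+\eta$. For this neuron, $M(h)\ge1+\eta h/s_0$. Apply Lemma 2 successively with new time constants $s_1,\dots,s_L$, where $s_l\le\eta s_{l-1}/4$. Call the result a *module*.

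As $\eta\to0$, the resulting bound on its spectral radius tends to $\rho_L$. Fix $\eta$ so that this bound is at most $\rho$.

Put $\tau_l=2s_l/\eta$ and $\tau_{L+1}=0$. Lemma 2 and the inequality $\log(1-t)\ge-2t$ on $[0,1/2]$ give $\log E_k\ge\sum_{i<k}\psi(h_i)$, where
$$
\psi(h)=\begin{cases}\log(1+\eta h/s_0),&h\ge\tau_1,\\ -2h/s_{l-1},&\tau_{l+1}\le h<\tau_l,\quad1\le l\le L.\end{cases}
$$
We call the second case a *loss of type $l$*. For $L=1$, take $s_0=\kappa$ and $s_1=1$. Then $\psi\ge-4/(\eta\kappa)$, which proves the theorem.

For $L\ge2$, we use several disjoint modules, so that gains in one offset losses in the others. Set
$$
D=16L/\eta^2,\quad m=\lceil(\log\kappa)^{1/L}\rceil,\quad\sigma_j=\kappa D^{-mj},\quad\nu_0=0,\quad\nu_l=m\nu_{l-1}+1 .
$$
Let $J$ be the largest integer with $\sigma_{J+\nu_{L-1}}\ge8/\eta^2$. Since $\nu_L\le Lm^{L-1}$, we have $J\ge0$ for large $\kappa$. For $0\le j\le J$, module $j$ has
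$$
s_0=\sigma_j,\qquad s_l=\eta\sigma_{j+\nu_l}/2\quad(1\le l<L),\qquad s_L=1 .
$$
These time constants lie in $[1,\kappa]$ and satisfy $s_l\le\eta s_{l-1}/4$.

Give module $j$ the weight $D^j\sigma_j$, and put $\Psi(h)=\sum_jD^j\sigma_j\psi_j(h)$. A weighted loss of type $l$ in module $j$ is at most
$$
(4h/\eta)D^{j+\nu_l-1}. \tag{3}
$$
Let $h_*=\max\{\sigma_{J+1},2/\eta\}$. By the choice of $J$, we have $h_*\le8D^{\nu_L}/\eta^2$. Thus (3) gives $\Psi(h)\ge-CD^{J+2\nu_L}$ for $h<h_*$.

Now let $h\ge h_*$, so that no loss has type $L$. Let $p\in[0,J]$ be the least integer with $h\ge\sigma_{p+1}$. A loss of type $l$ in module $j$ requires $h<\sigma_{j+\nu_l}$, hence $j+\nu_l\le p$.

If $p=0$, there are no losses. Otherwise, by (3), the losses total at most $8LhD^{p-1}/\eta=\eta hD^p/2$. Module $p$ has $\tau_1\le h<s_0$, so it contributes at least $\eta hD^p/2$. In both cases $\Psi(h)\ge0$.

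The weights sum to at least $\kappa$. Hence, for the union of the modules and every schedule,
$$
\log E_k\ge\max_j\sum_{i<k}\psi_j(h_i)\ge-CkD^{J+2\nu_L}/\kappa .
$$
Finally, $J\log D\le(\log\kappa)/m$ and $\nu_L\le Lm^{L-1}$. ∎

**Remark 1.** Replacing $(\Gamma,A)$ by $\operatorname{diag}(\Gamma,\Gamma)$ and $\begin{pmatrix}0&A\\A&0\end{pmatrix}$ removes all self-connections and preserves $\varrho(A)$ and $E_k$. The extremal networks of Lemma 1 then have $a_{ii}=0$ and constant $|a_{ij}|$. Theorem 2 therefore covers every deterministic rule that reads only $\gamma_i$, $G_i$, $a_{ii}(t)$ and $|a_{ij}(t)|$. These are the data used by the structure-dependent centralized rules of Lu, Zheng and Chen.

## 4. Accelerated structure-dependent data-sampling principle

In this section, we construct matching schedules. One schedule serves the whole class.

**Theorem 3.** *In each of the following cases, for all large $\kappa$, there is a periodic schedule with the stated rate on every structure in $\mathcal C(\rho,\kappa)$.*

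*(i) If $\rho<1/3$, then $\kappa R\ge\kappa^c$, where $c=c(\rho)>0$.*

*(ii) If $L\ge2$ and $\rho<\rho_{L-1}$, then $\kappa R\ge\exp(c(\log\kappa)^{1-1/L})$, where $c=c(\rho,L)>0$.*

We use a constant $0<\epsilon\le1/20$ and positive integers $b\ge2$, $P$, $Q$. They are fixed in Section 4.4, independently of $\kappa$. A further integer $d$ is taken large after these choices.

In case (i), put $L=1$ and let $n_*$ be any positive integer. In case (ii), put $n_*=d^L$. We always require $3^{n_*}\le\kappa$. The notation $o(1)$ refers to $d\to\infty$, uniformly in $\kappa$, $n_*$ and all paths and steps considered below.

### 4.1. The sampling rule

Put $\theta=1/(4Qd)$ and $H_0=\epsilon^b$. We define finite sequences of steps $B_n$, called *blocks*, and write $T_n$ for their durations. The block $B_0$ consists of $1/\theta$ steps of length $H_0$. For $n\ge1$, put $H_n=2\theta T_{n-1}$ and concatenate
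$$
B_n=B_{n-1}\;W_n^2\cdots W_n^L\;(H_n)\;W_n^L\cdots W_n^2\;B_{n-1}. \tag{4}
$$
There are no *windows* $W_n^j$ in case (i). In case (ii), $W_n^j$ is empty if $n<d^{j-1}$. Otherwise it consists of $\lceil T_{n-d^{j-1}}/T_e\rceil$ copies of $B_e$, where
$$
e=e_j(n)=\max\{0,n-i_nd^j\},\qquad i_n\in\{1,\dots,Q\},\quad i_n\equiv n\pmod Q .
$$
Its duration lies between $T_{n-d^{j-1}}$ and $2T_{n-d^{j-1}}$.

The schedule repeats $B_{n_*}$. For the analysis we extend it periodically to all $k\in\mathbb Z$. A step of length $H_n$ has *level* $n$.

**Lemma 3.** *For large $d$, the following hold at levels up to $n_*$.*

*(a) $2(1+\theta)\le T_n/T_{n-1}\le2(1+2\theta)$, $\ 2\le H_n/H_{n-1}\le3$, and $H_n\le\theta T_n\le2H_n$.*

*(b) The average step length in $B_n$ is at least $H_0(1+\theta)^n/2$.*

*(c) A copy of $B_{n-1}$ lies between any two steps of level at least $n\ge1$.*

*(d) Suppose that a set of positive levels contains at most a fraction $\alpha$ of any $1/\theta$ consecutive levels. Then its steps occupy at most a fraction $2\alpha+o(1)$ of the duration of any block. The levels below $n-d^2$ occupy a fraction $o(1)$ of $B_n$.*

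**Proof.** (a) Clearly $T_n\ge2T_{n-1}$. The windows in (4) therefore have total duration at most $8L2^{-d}T_{n-1}\le2\theta T_{n-1}$. All the inequalities follow.

(b) We show by induction that $B_n$ has at most $2^{n+1}/\theta$ steps. Since $n-e_j(n)\le Qd^j$, the number of steps in $W_n^j$ is at most
$$
(4/\theta)2^{n-d^{j-1}}\exp(2\theta Qd^j)\le(4/\theta)2^n(0.83)^d .
$$
Divide the recursion for the number of steps by $2^n$ and sum. The result is at most $1/\theta+1+8Ld^L(0.83)^d/\theta\le2/\theta$. The last term is absent in case (i). Now use (a).

(c) Of the two steps, take one whose level $n'$ is minimal. It is the center of a copy of $B_{n'}$ that does not contain the other step. This copy begins and ends with $B_{n'-1}$, which contains $B_{n-1}$.

(d) The fraction $F_n$ of $B_n$ occupied by a set $\mathcal B$ of levels satisfies
$$
F_n\le\frac{F_{n-1}+\theta1_{\mathcal B}(n)}{1+\theta}+4L2^{-d}.
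$$
Iterate, using $(1+\theta)^{1/\theta}\ge2$, $\ 2^{-d}/\theta=o(1)$ and $(1+\theta)^{-d^2}=o(1)$. ∎

### 4.2. Paths and bands

For nonnegative sequences, define
$$
\langle z,y\rangle=\sum_kh_kz_ky_k,\qquad (K_sy)_k=\sum_{j<k}\frac{h_j}{s}\prod_{j<i<k}\Big|1-\frac{h_i}{s}\Big|\,y_j .
$$
A *path* is a sequence $\pi=(s_1,\dots,s_r)$ of time constants, whose entries we call neurons. Write $|\pi|=r$ and $K_\pi=K_{s_r}\cdots K_{s_1}$.

Choose a residue class modulo $b$. For $p$ in this class, put $\sigma=\epsilon^{-p}$ and $\bar\sigma=\epsilon^{1-b}\sigma$. We call $[\sigma,\bar\sigma)$ a *band* and $[\epsilon\sigma,\sigma)$ its *gap*. The bands and gaps partition $(0,\infty)$. We keep only bands for which $[\epsilon\sigma,\bar\sigma)$ meets $[1,\kappa]$. Thus $H_0\le\epsilon\sigma$ and $\bar\sigma\le\epsilon^{-b}\kappa$.

The *cutoff* $\ell$ of a band is the largest $n\le n_*$ with $H_n\le\epsilon\sigma$. Relative to this band, steps of level at most $\ell$ are *short* and the others are *long*. The *short time* of a range of steps is the total length of its short steps.

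By Lemma 3(a),
$$
2^{-d}T_\ell=o(\sigma),\qquad\text{and}\qquad\bar\sigma=o(T_\ell)\ \text{ if long steps exist}. \tag{5}
$$
By Lemma 3(c), a range of short time $\Delta$ contains at most $1+\Delta/T_\ell$ long steps.

For $s$ in a band, obtain $\widehat K_s$ from $K_s$ by replacing $|1-h_i/s|$ with $1+h_i/s$ at long steps, and multiplying the operator by $e^{-20\epsilon}$. Define $\widehat K_\pi$ accordingly. A path is *banded* if all its neurons lie in bands.

The next lemma uses the shifting idea of Hochbaum and Maass (1985).

**Lemma 4.** *Let $d$ be large. For every path $\pi$ in $[1,\kappa]$, there are a residue class and a banded path $\pi'$ of the same length such that, entrywise,*
$$K_\pi\le\big(e^{20\epsilon}(2/\epsilon)^{2/b}\big)^{|\pi|}\widehat K_{\pi'}.$$

**Proof.** Choose the class so that at most $|\pi|/b$ neurons lie in gaps. For neurons in bands, $K_s\le e^{20\epsilon}\widehat K_s$.

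Replace each $s\in[\epsilon\sigma,\sigma)$ by $2\sigma$. At short and long steps, respectively,
$$
0\le1-\frac hs\le\Big(1-\frac h{2\sigma}\Big)e^{-h/(2\sigma)},\qquad
\Big|1-\frac hs\Big|\le\frac2\epsilon\Big(1+\frac h{2\sigma}\Big).
$$
Over a range of short time $\Delta$, the ratio of the kernels of $K_s$ and $e^{20\epsilon}\widehat K_{2\sigma}$ is thus at most $(2/\epsilon)^{2+\Delta/T_\ell}e^{-\Delta/(2\sigma)}$. If long steps exist, this is at most $(2/\epsilon)^2$ by (5). If there are none, the ratio is at most $2/\epsilon$. ∎

### 4.3. Elimination of one band

A *mean* of a band at step $k$ is a probability distribution on the short steps $j$ on one side of $k$, with weights
$$
\frac{h_j}{s}\prod_{i\text{ short, strictly between }j\text{ and }k}\Big(1-\frac{h_i}s\Big),\qquad s\in[\sigma,2\bar\sigma].
$$
The weights sum to one by telescoping. Let $\mathcal Mf(k)$ be the supremum of the averages of a sequence $f$ under these means.

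Call a pair $(y,z)$ of nonnegative sequences *regular* for the band if $y$ vanishes far to the left, $z$ vanishes far to the right, and
$$
y_{k+1}\ge e^{-\delta_k}y_k,\qquad z_{k-1}\ge e^{-\delta_k}z_k,\qquad\delta_k=2\epsilon\min\{h_k/\bar\sigma,1\}.
$$
In operator products, sequences act by pointwise multiplication.

**Lemma 5.** *Let $d$ be large, and let $s_1,\dots,s_r$ lie in one band, where $r\ge1$ is arbitrary. Suppose that $0\le f_l\le3P$ and $\mathcal Mf_l\le1$ for $0\le l\le r$. Define*
$$
p_0=q_{r+1}=1,\qquad p_l=\mathcal M(f_{l-1}p_{l-1}),\qquad q_l=\mathcal M(f_lq_{l+1})\qquad(1\le l\le r),
$$
$$
f=\begin{cases}f_0q_1&\text{at short steps},\\[2pt] \displaystyle\sum_{l=0}^rp_lf_lq_{l+1}+\sum_{l=1}^rp_lq_l+\epsilon&\text{at long steps}.\end{cases} \tag{6}
$$
*Then $p_l,q_l\le1$, and every regular pair satisfies*
$$\langle z,f_r\widehat K_{s_r}\cdots f_1\widehat K_{s_1}f_0y\rangle\le\langle z,fy\rangle .$$

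**Proof.** The bounds on $p_l$ and $q_l$ are immediate. The left side equals
$$
e^{-20\epsilon r}\sum_{k_0<\dots<k_r}y_{k_0}z_{k_r}\prod_{l=0}^rh_{k_l}f_l(k_l)\prod_{l=1}^r\frac1{s_l}\prod_{k_{l-1}<i<k_l}\Big(1\mp\frac{h_i}{s_l}\Big),
$$
with the plus sign at long steps. Expand each factor $1+h_i/s_l$. In a resulting term, call a long step *active* if it is one of the $k_l$, or if its summand $h_i/s_l$ was chosen.

Charge the term to its first active step of highest level, or to $k_0$ if no step is active. It suffices to show that the terms charged to a step $m$ total at most $h_mf(m)y_mz_m$.

*Moving $y$ and $z$ to $m$.* Let $\Delta$ be the short time of $[k_0,k_r]$. Regularity and (5) give
$$
y_{k_0}z_{k_r}\le y_mz_m\,e^{2\epsilon}\,e^{5\epsilon\Delta/\bar\sigma}\,e^{-\epsilon\Delta/\bar\sigma}.
$$
Distribute the factor $e^{5\epsilon\Delta/\bar\sigma}$ over the short steps. Each short $k_l$ costs at most $e^{\epsilon/4}$. At the other short steps, use
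$$(1-h/s)e^{5\epsilon h/s}\le1-(1-5\epsilon)h/s.$$
We may therefore replace every $s_l$ by $s_l/(1-5\epsilon)\in[\sigma,2\bar\sigma]$, at a cost of at most $e^{7\epsilon}$ for each prefactor $1/s_l$.

A term with $\nu$ active steps has at most $r+\nu$ such prefactors. Including $e^{-20\epsilon r}$, its remaining scalar factor is at most
$$
y_mz_m\exp(-10\epsilon r+7\epsilon\nu-\epsilon\Delta/\bar\sigma). \tag{7}
$$

*At most one active step.* Here (7) is at most $y_mz_m$, and the sums over short indices are iterated means. After division by $h_my_mz_m$, the contributions at $m$ are bounded as follows.

- Terms with no active step contribute $f_0q_1$.
- Terms whose active step is $m=k_l$ contribute $p_lf_lq_{l+1}$.
- Terms whose active step satisfies $k_{l-1}<m<k_l$ contribute $p_lq_l$. The two factors $1/s_l$ supply one mean on each side of $m$.

*Several active steps.* Fix the active steps $m_1<\dots<m_\nu$, where $\nu\ge2$. Each either equals some $k_l$ or lies between two consecutive ones. The number of assignments to these $2r+1$ positions is at most
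$$\binom{2r+\nu}{\nu}\le(1+\epsilon)^{2r+\nu}\epsilon^{-\nu}.$$

For a given assignment, cut the term at its active steps. Each active step contributes at most $3Ph_{m_i}$. The two outer pieces sum to at most $1$. Each inner piece sums to at most $1/\sigma$: its last kernel is at most $1/\sigma$, and the remaining sums are iterated means.

By (7), the total for these active steps is at most
$$
Ch_my_mz_m\,e^{-\epsilon\Delta'/\bar\sigma}\prod_{m_i\ne m}\frac{Ch_{m_i}}\sigma,
$$
where $C=C(\epsilon,P)$ and $\Delta'$ is the short time of $[m_1,m_\nu]$.

Now fix only $m$, $m_1$ and $m_\nu$. Summing the last product over the active sets gives at most $\prod_{m'}(1+Ch_{m'}/\sigma)$. Here $m'\ne m$ ranges over the long steps in $[m_1,m_\nu]$ whose level does not exceed that of $m$.

By Lemma 3(c), at most $\Delta'/(2^{n-1-\ell}T_\ell)$ of these steps have level $n$. Each has length at most $3^{n-\ell}\sigma$. The logarithm of the product is therefore at most $C'\Delta'/T_\ell$, which is at most $\epsilon\Delta'/(2\bar\sigma)$ by (5).

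Consecutive long steps are separated by short time at least $T_\ell$. Summing over $m_1$ and $m_\nu$ thus gives at most
$$
Ch_my_mz_m\sum_{\substack{i,i'\ge0\\ i+i'>0}}e^{-\epsilon(i+i')T_\ell/(2\bar\sigma)}=o(1)\,h_my_mz_m .
$$
The term $\epsilon$ in (6) covers this contribution. ∎

### 4.4. Effective weights

We first fix the constants.

In case (i), take $\rho<\omega<1/3$ and $\beta=P=Q=1$. Require $3\omega^2+\epsilon\le\omega$.

In case (ii), take $\max\{\rho,1/3\}<\omega<\rho_{L-1}$ and define
$$
\omega_L=\omega,\qquad\omega_{j-1}=3\omega_j^2+\delta ,
$$
where $\delta>0$ is so small that $\omega_1<1$. For $j\ge2$ we have $1/3<\omega_j<1/\sqrt3<3/5$, and hence
$$
(2N+1)\omega_j^{N+1}\le3\omega_j^2\qquad(N=0,1,2,\dots). \tag{8}
$$
Choose $\beta<1$ with $\beta\omega>\rho$. Choose $P$ such that $\beta^N(3N+1)\le\omega$ for all $N\ge P$. Then take $Q$ large and $\epsilon$ small, as required in Lemma 6.

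In both cases, take $\epsilon$ small enough and then $b$ large enough that
$$
\tilde\rho:=\beta\omega e^{-20\epsilon}(\epsilon/2)^{2/b}>\rho . \tag{9}
$$

The $r$ neurons in the highest band of a nonempty banded path $\pi$ split it into possibly empty *children* $\pi_0,\dots,\pi_r$. The *segments* of $\pi$ are $\pi$ itself and, recursively, the segments of its children. Define the *effective weight* $f_\pi$ by $f_\emptyset\equiv\omega$ and by (6) with $f_l=f_{\pi_l}$.

In case (i), induction gives
$$
f_\pi\le\omega\qquad\text{for every banded path}, \tag{10}
$$
because $(2r+1)\omega^{r+1}+\epsilon\le3\omega^2+\epsilon\le\omega$ for $r\ge1$. Case (ii) needs the windows.

**Lemma 6.** *In case (ii), let $Q$ be large and $\epsilon$ small in terms of $P,L,\delta,\omega_1$, and then let $d$ be large. Every banded path with $|\pi|<P$ satisfies $f_\pi\le3|\pi|+1$, and $\mathcal Mf_\pi\le1$ for every band.*

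**Proof.** We use induction on $|\pi|$. By the inductive hypothesis, all the $p_l$ and $q_l$ that occur for $\pi$ and its segments are at most $1$. For nonempty $\pi$, formula (6) gives
$$
f_\pi\le\sum_{l=0}^r(3|\pi_l|+1)+r+1\le3|\pi|+1 . \tag{11}
$$
Also $f_\pi\le f_{\pi_0}$ at steps that are short for the highest band. Below, *small* means at most $C(P,L)(\epsilon+1/Q)+o(1)$.

*Step 1: good levels.* The cutoffs of $\pi$ are those of the bands that it meets. Call level $0$ *good*. Call a level $n\ge1$ *good* if

- **(G1)** no cutoff is within distance $d$ of $n-d^j$, for $1\le j\le L$;
- **(G2)** no cutoff lies in $[n-(i_n+2)d^j,\ n-i_nd^j]$, for $2\le j\le L$.

A level that is good for $\pi$ is good for its segments.

Consider $1/\theta=4Qd\le d^2$ consecutive levels. Condition (G1) excludes at most $PL(2d+1)$ of them. For each cutoff and each $j$, condition (G2) excludes at most four values of $i_n$. The fraction of bad levels is therefore at most $5PL/Q$. By Lemma 3(d), bad levels occupy a small fraction of every block.

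*Step 2: every mean gives small weight to bad levels.* We use the following observation twice. Suppose that a set occupies at most a fraction $\alpha$ of each block in a disjoint family of blocks of short steps, each of duration $o(\sigma)$. Then its weight within this family is at most $2\alpha+o(1)$. Indeed, the block containing the base step has weight $o(1)$. On any other block, the weight per unit length varies by a factor at most $2$.

Consider a mean with parameter $s$, for a band with cutoff $\ell$. By Lemma 3(c), each level $1\le n\le\ell$ has weight at most
$$
\frac{H_n}{s}\sum_{i\ge0}e^{-iT_{n-1}/s}\le\frac{H_n}{s}+2\theta .
$$
The positive levels above $\ell-d$ thus have total weight at most $2\epsilon+1/(2Q)$. If $\ell\le d$, only the good level $0$ remains. Otherwise the remaining short steps form disjoint blocks of duration at most $T_{\ell-d}=o(\sigma)$, and the observation applies.

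*Step 3: a bound at good levels.* We prove the following for $\pi$ and all its segments, by downward induction on $j$.

> $(A_j)$ If $n$ is good and no cutoff lies in $[n-d^j,n)$, then the effective weight is at most $\omega_j$ at every step of level $n$.

If $j=L$ or $n=0$, the step is short for every band of the path. Its effective weight is then at most $\omega\le\omega_j$.

Assume $(A_j)$, where $j\ge2$. Let $m$ be a step of level $n\ge1$ that satisfies the hypothesis of $(A_{j-1})$. While the highest band has cutoff at least $n$, we may pass to the first child. We may thus assume that the path is nonempty and that all its cutoffs are below $n-d^{j-1}$. In particular, the window $W_n^j$ is present.

Call a band of the path *upper* if its cutoff $\ell$ is at least $n-d^j$. By (G1), an upper band satisfies
$$
n-d^j+d<\ell<n-d^{j-1}-d . \tag{12}
$$
For $0\le t<P$, let $U_t$ be the set of steps $k\ne m$ separated from $m$ by time less than $(1-t/P)T_{n-d^{j-1}}$. These steps lie in the windows $W_n^j,\dots,W_n^L$, so they are short for every upper band. Let $Z$ be the set of steps whose levels satisfy the hypothesis of $(A_j)$ for the path.

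We claim that, for $t+1<P$,
$$
\text{each mean of an upper band at a step of }U_{t+1}\cup\{m\}\text{ has small weight outside }U_t\cap Z. \tag{13}
$$
There are three contributions.

- To leave $U_t$, one must cross short time at least $T_{n-d^{j-1}}/P-\epsilon\sigma$. By (5) and (12), the weight outside $U_t$ is $o(1)$.
- The windows with index above $j$, if present, have total duration at most $4LT_{n-d^j}=o(\sigma)$. Their weight is $o(1)$.
- The window $W_n^j$ consists of copies of $B_e$, with $e=e_j(n)$. If $e=0$, it lies in $Z$. Otherwise $T_e=o(\sigma)$ by (5) and (12). By (G2), all steps of good level in $[e-d^j,e]$ belong to $Z$. Lemma 3(d), Step 1 and the observation in Step 2 show that the other steps have small weight.

This proves (13). We now show that a segment with $N$ neurons in upper bands has effective weight $f$ satisfying
$$
f\le\omega_j^{N+1}+\text{small on }U_N\cap Z,\qquad f(m)\le(2N+1)\omega_j^{N+1}+\text{small}. \tag{14}
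$$
For $N=0$, both bounds follow from $(A_j)$.

For $N>0$, the highest band of the segment is upper. Let its children have $N_0,\dots,N_r$ upper neurons, and put $t=\sum_lN_l=N-r$. Assume (14) for the children. Repeated use of (13), with the bound $3P$ outside $U_t\cap Z$, gives, up to small errors,
$$
p_l\le\prod_{i<l}\omega_j^{N_i+1}\ \text{ on }U_{t+l}\cup\{m\},\qquad
q_l\le\prod_{i\ge l}\omega_j^{N_i+1}\ \text{ on }U_{t+r+1-l}\cup\{m\}.
$$
Substitute these bounds in (6). The identities
$$
\sum_{l=0}^r(N_l+1)=N+1,\qquad\sum_{l=0}^r(2N_l+1)+r=2N+1
$$
give (14). The errors remain small because fewer than $P$ neurons are involved.

By (8) and (14), the effective weight at $m$ is at most $3\omega_j^2+\delta=\omega_{j-1}$. This proves $(A_{j-1})$.

*Step 4: conclusion.* By (G1), every good level satisfies the hypothesis of $(A_1)$. Step 2 and (11) now give $\mathcal Mf_\pi\le\omega_1+\text{small}\le1$. ∎

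**Proposition 1.** *In both cases, let $d$ be large and let $(y,z)$ be regular for all bands of all residue classes. Every path $\pi$ in $[1,\kappa]$ satisfies*
$$\langle z,K_\pi y\rangle\le(3P/\omega)\,\tilde\rho^{-|\pi|}\langle z,y\rangle .$$

**Proof.** By Lemma 4 and (9), it suffices to prove, for banded paths,
$$
\beta^{|\pi|}\omega^{|\pi|+1}\langle z,\widehat K_\pi y\rangle\le3P\langle z,y\rangle . \tag{15}
$$

Let $s$ lie in a band above $[\sigma,\bar\sigma)$. Its short steps satisfy $h_k/s\le\epsilon\min\{h_k/\bar\sigma,1\}$. Every factor $1\mp h_k/s$ in $\widehat K_s$ is thus at least $e^{-\delta_k}$. It follows that outputs of $\widehat K_s$ on nonnegative inputs satisfy the regularity inequality for $y$. Outputs of its adjoint satisfy the inequality for $z$.

Each segment $\pi'$ is flanked by neurons in higher bands, or by $y$ or $z$. We may therefore apply Lemma 5 to its children and then to $\pi'$. This replaces $\omega^{|\pi'|+1}\widehat K_{\pi'}$ by $f_{\pi'}$ without decreasing the left side of (15), provided that the effective weights of all proper segments of $\pi'$ satisfy the hypotheses of Lemma 5.

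In case (i), (10) now proves (15). In case (ii), Lemma 6 proves it for $|\pi|<P$.

If $|\pi|\ge P$, take a minimal segment $\pi'$ of length at least $P$. Lemma 6 applies to its proper segments, so (11) holds for $\pi'$. Hence $\beta^{|\pi'|}f_{\pi'}\le\omega$. Deleting $\pi'$ from the path therefore does not decrease the left side of (15). Induction on $|\pi|$ completes the proof. ∎

### 4.5. Proof of Theorem 3

Put $\lambda=\epsilon^{b+1}/\kappa$. For an integer $N\ge1$, let
$$
y_k=e^{-\lambda t_k}1_{k\ge0},\qquad z_k=e^{\lambda t_{k+1}}1_{k\le N}.
$$
Since $h_k\le3^{n_*}H_0\le\kappa$ and $\bar\sigma\le\epsilon^{-b}\kappa$, this pair is regular for every band. Also $\langle z,y\rangle\le2t_{N+1}$.

Fix a structure in $\mathcal C(\rho,\kappa)$. Let $x_k=0$ for $k\le0$, and let $x_{k+1}=M(h_k)x_k+h_ky_k\Gamma\mathbf 1$. The coordinates of $x$ satisfy
$$x^i=K_{1/\gamma_i}\Big(y+\sum_jA_{ij}x^j\Big).$$
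Iterating this identity writes $x^i$ as a sum over paths, which is finite at each time. Proposition 1 gives
$$
h_Ne^{\lambda t_{N+1}}x_N^i\le\langle z,x^i\rangle\le\frac{6P}{\omega}\,t_{N+1}\sum_{r\ge1}\tilde\rho^{-r}(A^{r-1}\mathbf 1)_i .
$$
The series converges because $\varrho(A)<\tilde\rho$.

The vector $x_1=h_0\Gamma\mathbf 1$ is positive. Hence $x_N$ dominates a fixed positive multiple of $M(h_{N-1})\cdots M(h_0)\mathbf 1$. By Lemma 1,
$$
E_N\le C'\,t_{N+1}e^{-\lambda t_{N+1}}, \tag{16}
$$
where $C'$ may depend on the structure and on $\kappa$, but not on $N$. Lemma 3(b) now yields
$$
\kappa R\ge\tfrac12\epsilon^{2b+1}(1+\theta)^{n_*}\ge\tfrac12\epsilon^{2b+1}2^{\theta n_*}.
$$

In case (i), fix a sufficiently large $d$ and take $n_*=\lfloor\log_3\kappa\rfloor$. In case (ii), take $d=\lfloor(\log_3\kappa)^{1/L}\rfloor$, so that $\theta n_*=d^{L-1}/(4Q)$. This proves Theorem 3 and completes the proof of Theorem 1. ∎

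## 5. Exclusion of Zeno behavior

In this section, we check that the accelerated rules are well defined for all time.

**Proposition 2.** *The sampling intervals of the schedules in Theorem 3 lie in $[\epsilon^b,\kappa]$. The lower bound is independent of $\kappa$ and of the number of neurons. Every network with structure in $\mathcal C(\rho,\kappa)$ outer-synchronizes exponentially in continuous time under these schedules.*

**Proof.** The intervals are $H_0,\dots,H_{n_*}$, so the bounds follow from Lemma 3(a). In particular, $t_k\to\infty$. The matrices $M(h)$ are bounded for $h\le\kappa$, so (2) extends the exponential decay in (16) to all times. ∎

## 6. Numerical example

In this section, we illustrate the factor three with two neurons. Let their time constants be $\kappa$ and $1$, with $A_{12}=A_{21}=\rho$ and $A_{11}=A_{22}=0$. Alternate a step $H\ge1$ with a unit step.

For $\kappa\ge H$, the long step sends $(1,\rho)$ to
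$$\big(1-(1-\rho^2)H/\kappa,\ (2H-1)\rho\big).$$
The unit step then passes the overshoot of the fast neuron to the slow one. For fixed $H$ and $\kappa\to\infty$, first-order perturbation of the simple eigenvalue $1$ gives
$$
\varrho\big(M(1)M(H)\big)=1-\frac{(1-3\rho^2)H+1+\rho^2}{\kappa}+O(\kappa^{-2}).
$$
For $\rho=0.5$, the numerator is $0.25H+1.25$, so longer steps help. For $\rho=0.6$, it is $1.36-0.08H$, so any fixed $H>17$ destroys worst-case synchronization for large $\kappa$.

Larger networks repeat this effect across several time scales. The first regimes of Theorem 1 are listed below, with rounded endpoints.

| Range of $\rho$ | Optimal speed-up $S$ |
|---|---|
| $(0.5774,\ 1)$ | $\Theta(1)$ |
| $(0.4387,\ 0.5774)$ | $\exp\Theta((\log\kappa)^{1/2})$ |
| $(0.3824,\ 0.4387)$ | $\exp\Theta((\log\kappa)^{2/3})$ |
| $(0.3570,\ 0.3824)$ | $\exp\Theta((\log\kappa)^{3/4})$ |
| $\vdots$ | $\vdots$ |
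| $(0,\ 1/3)$ | $\kappa^{\Theta(1)}$ |

## 7. Conclusions

For networks with fixed time constants and fixed bounds on the weights, we have determined how far structure-dependent centralized sampling can improve the worst-case synchronization rate per sample. The threshold for unbounded acceleration is $1/\sqrt3$, the threshold for polynomial acceleration is $1/3$, and infinitely many regimes lie between them.

The results are asymptotic in $\kappa$, and the constants have not been optimized. The exact orders at $\rho=\rho_L$ and $\rho=1/3$, and the best exponent below $1/3$, remain open. The schedules apply in particular to constant weights. The impossibility results use weights whose signs vary in time, and they do not cover rules that observe those signs or the states.

## References

Agarwal, N., Goel, S., Zhang, C. (2021). Acceleration via fractal learning rate schedules. arXiv:2103.01338.

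Altschuler, J. M., Parrilo, P. A. (2025). Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. *Journal of the ACM* 72.

Cohen, M. A., Grossberg, S. (1983). Absolute stability of global pattern formation and parallel memory storage by competitive neural networks. *IEEE Transactions on Systems, Man, and Cybernetics* 13, 815–826.

Davydov, A., Jafarpour, S., Proskurnikov, A. V., Bullo, F. (2024). Non-Euclidean monotone operator theory and applications. arXiv:2303.11273.

Gear, C. W., Kevrekidis, I. G. (2003). Telescopic projective methods for parabolic differential equations. *Journal of Computational Physics* 187, 95–109.

Hochbaum, D. S., Maass, W. (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM* 32, 130–136.

Hopfield, J. J. (1984). Neurons with graded response have collective computational properties like those of two-state neurons. *Proceedings of the National Academy of Sciences* 81, 3088–3092.

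Jeong, Y., Hong, Y. (2026). Silver rate is sharp for gradient descent. arXiv:2611.30100.

Lebedev, V. I., Finogenov, S. A. (1971). Ordering of the iterative parameters in the cyclical Chebyshev iterative method. *USSR Computational Mathematics and Mathematical Physics* 11.

Liu, K., Ye, Y. (2026). Silver rate is (almost) optimal for gradient descent: the strongly convex case. arXiv:2609.26873.

Lu, W., Zheng, R., Chen, T. (2016). Centralized and decentralized global outer-synchronization of asymmetric recurrent time-varying neural network by data-sampling. arXiv:1604.00462.

Vernimmen, P., Glineur, F. (2025). Empirical and computer-aided robustness analysis of long-step and accelerated methods in smooth convex optimization. arXiv:2506.09730.

Young, D. (1953). On Richardson's method for solving linear systems with positive definite matrices. *Journal of Mathematics and Physics* 32, 243–255.
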